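# Universal Perturbations and When to Expect Them

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when small input-independent perturbations defeat every classifier of data with independent features. We consider $d$ i.i.d. features from any law $\nu$ with a finite $p$-th moment, and we place no restriction on the labels or the classifier. We show that universal perturbations of vanishing relative $\ell_p$ size are inevitable if and only if the characteristic function of $\nu$ has no real zero. Without a zero, one noise distribution, depending only on the task, reduces all classifiers to the accuracy of a constant guess. With a zero, a one-hidden-layer network withstands every shift whose norm is a small constant fraction of the norm of the data. In particular, biased bits admit no defense, whereas fair bits and the uniform cube do. For every $\nu$, we also compute the limiting optimal robust accuracy of linear and additive tasks.

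## 1 Introduction

Adversarial examples are a basic obstacle to reliable classification. A line of work [7, 8, 9, 15] shows that they cannot be avoided in high dimension: under concentration of measure, most inputs lie close to the decision boundary of any balanced classifier. These arguments choose a new perturbation for each input. Moosavi-Dezfooli et al. [11] found that, for trained networks, one small vector changes the prediction on most inputs at once. Existing explanations of such *universal* perturbations assume particular properties of the classifier [5, 12]. They leave open whether a different classifier could remove the phenomenon.

We study two questions: *1) for which feature distributions are small universal perturbations inevitable?* and *2) when they can be resisted, how much accuracy survives?* For i.i.d. features, the first answer is determined by the **zeros of the characteristic function** of one feature. A zero provides a statistic whose mean no shift can move. In the absence of zeros, an attacker can imitate any information about the label by adding rare jumps at random rates. Our contributions are as follows.

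- **Inevitability without Zeros:** For every labeling, a random shift of norm $o(d^{1/p})$ reduces every classifier to baseline accuracy (Theorem 3.1). No smaller order holds for all such laws (Proposition 3.4).
- **Robustness from a Single Zero:** One zero yields a balanced task and an explicit network that resists all shifts of norm $cd^{1/p}$ (Theorem 3.3). This covers the uniform cube and strongly log-concave laws arbitrarily close to the Gaussian. Hence concentration of measure does not imply universal vulnerability.
- **Exact Accuracy for Additive Tasks:** The optimal accuracy under small universal perturbations tends to $\frac12+\frac1\pi\arcsin\rho$, where $\rho$ is the norm of an explicit one-feature projection (Theorem 4.1).

### 1.1 Related work

**Input-dependent perturbations:** Isoperimetry gives classifier-independent limits on robustness for spheres [8, 15], the cube [15], Gaussian latent models [7] and other concentrated spaces [9]. The attacker in these results sees the input.

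**Universal perturbations:** The closest works are [12] and [5]. Moosavi-Dezfooli et al. [12] obtain universal perturbations when the normals to the decision boundary nearly lie in a low-dimensional subspace, or when the boundary has shared directions of positive curvature. Dohmatob et al. [5] treat smooth classifiers with aligned gradients, and data uniform on a compact decision region. Sutton et al. [17] prove universality in a model problem. *Our results optimize over all classifiers and give a necessary and sufficient condition on the feature law.*

**Techniques:** We use Wiener's Tauberian theorem [18] in its weighted form [2, 6, 13]. Zeros of the characteristic function play a related role in the completeness of location families [10] and in dithered quantization [14]. Separating low and high degrees is standard in the study of noise sensitivity [1], and the correlation bound we use for it is from [4]. Splitting a tensor into products and a part with small flattenings follows the idea of De and Servedio [3]. Theorem 4.1 uses Stein's equation [16].

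## 2 Setup and Assumptions

This section fixes the model. Proofs are in Appendix A and examples are checked in Appendix B. We write $|\cdot|$ for Euclidean and Frobenius norms and set $\operatorname{sign}(0)=1$.

**Data:** An input consists of $d$ features, each in $\mathbb R^q$. A feature may be a pixel or a patch.

**Assumption 1 (Independent features).** Fix $p\in[1,\infty)$ and a law $\nu$ on $\mathbb R^q$ with $\int|x|^p\,d\nu<\infty$. The input is $X=(X_1,\dots,X_d)\sim\nu^{\otimes d}$.

The law may be discrete or continuous, and coordinates within a feature may be dependent. Its characteristic function is $\hat\nu(\xi)=\int e^{i\langle\xi,x\rangle}d\nu(x)$, for $\xi\in\mathbb R^q$.

**Assumption 2 (Labels and classifiers).** The label $Y$ takes finitely many values and has an arbitrary conditional law given $X$. A classifier is any Borel map $f$ from $(\mathbb R^q)^d$ to the label set.

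Both assumptions are in force throughout.

**Perturbations:** Let $\|u\|_p=(\sum_i|u_i|^p)^{1/p}$, so that the natural scale of the data is $d^{1/p}$. Define
$$
\operatorname{Acc}(Y,\varepsilon)=\sup_f\ \inf_{\|u\|_p\le\varepsilon d^{1/p}}\mathbb P\big(f(X+u)=Y\big),
\qquad
\operatorname{Base}(Y)=\max_c\mathbb P(Y=c).
$$
A constant classifier shows that $\operatorname{Acc}\ge\operatorname{Base}$. As in [11, 12], the classifier receives $X+u$ itself. Clipping, rounding and denoising can be included in $f$, so our upper bounds on accuracy cover them.

## 3 Fourier Zeros Decide Universal Robustness

Let $w(x)=(1+|x|)^{p/2}$. We call a continuous function $\psi:\mathbb R^q\to\mathbb R$ *blind* if $\psi/w$ is bounded and
$$
\int\psi(x+t)\,d\nu(x)=0\qquad\text{for every }t\in\mathbb R^q .
$$
The space $L^2_0(\nu)$ of centered functions splits into two parts:
$$
\textbf{Blind: }\ \mathcal H=\overline{\{\psi:\psi\text{ is blind}\}},
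\qquad
\textbf{Exposed: }\ \mathcal V=L_0^2(\nu)\ominus\mathcal H .
$$
For a function $\phi$ of one feature, write $S_\phi(x)=d^{-1/2}\sum_i\phi(x_i)$.

### 3.1 No Zeros: Every Classifier Fails

Our main result applies to all tasks, with a dimension threshold that does not depend on the task or its number of classes.

**Theorem 3.1 (Inevitability).** *Suppose $\hat\nu$ has no zero. For every $\varepsilon\in(0,1)$ there is $d_0=d_0(\nu,p,\varepsilon)$ with the following property. For every $d\ge d_0$ and every label $Y$, there is a random vector $U$, independent of $(X,Y)$, such that $\|U\|_p\le\varepsilon d^{1/p}$ and*
$$
\mathbb P\big(f(X+U)=Y\big)\le\operatorname{Base}(Y)+\varepsilon\qquad\text{for every classifier }f .
$$
*In particular, $\operatorname{Acc}(Y,\varepsilon)\le\operatorname{Base}(Y)+\varepsilon$.*

The law of $U$ is chosen before $f$, so the bound holds even for a classifier trained on this noise. Taking $Y=f(X)$ shows that any classifier with $K$ equally likely predictions has a fixed small shift that changes at least a $1-1/K-\varepsilon$ fraction of them.

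Theorem 3.1 follows from a statement valid for every law. Recall the orthogonal Hoeffding decomposition $L^2(\nu^{\otimes d})=\bigoplus_{I\subseteq[d]}L_0^2(\nu)^{\otimes I}$, and let $\mathcal V_d=\bigoplus_{I\ne\emptyset}\mathcal V^{\otimes I}$.

**Theorem 3.2 (Erasure).** *For every $\nu$ and $\varepsilon\in(0,1)$ there is $d_0=d_0(\nu,p,\varepsilon)$ with the following property. If $d\ge d_0$ and $g\in\mathcal V_d$ has $L^2$ norm at most one, then there is a random vector $U$, independent of $X$, such that $\|U\|_p\le\varepsilon d^{1/p}$ and*
$$
\big|\mathbb E[g(X)f(X+U)]\big|\le\varepsilon\qquad\text{for every Borel }f\text{ with }|f|\le1. \tag{1}
$$

The noise has three parts. The first removes the high-degree part of $g$. After the second, each exposed function acts like a finite combination of shifts. The third adds these shifts at Poisson rates. The low-degree part of $g$ then becomes a differential operator in the rates, which we average out by making the rates random.

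### 3.2 One Zero: A Robust Network

The condition in Theorem 3.1 is also necessary.

**Theorem 3.3 (Robustness).** *Suppose $\hat\nu(\xi)=0$. Choose $\psi\in\{\cos\langle\xi,\cdot\rangle,\sin\langle\xi,\cdot\rangle\}$ with $\int\psi^2d\nu\ge\frac12$. Let $f=\operatorname{sign}S_\psi$ and $Y=f(X)$. Then, as $d\to\infty$, we have $\operatorname{Base}(Y)\to\frac12$ and, for every fixed $\varepsilon>0$,*
$$
\sup_{\|u\|_p\le\varepsilon d^{1/p}}\mathbb P\big(f(X+u)\ne Y\big)\le4(|\xi|\varepsilon)^{1/3}+o(1).
$$

On the uniform cube, an attacker who sees the input needs Euclidean norm $O(1)$ [15]. Against this network, a universal attacker needs $\Omega(\sqrt d)$.

### 3.3 Near Zeros: No Uniform Rate

A very small value of $\hat\nu$ behaves like a zero over a long range of dimensions. Therefore the order $o(d^{1/p})$ in Theorem 3.1 cannot be improved without further assumptions.

**Proposition 3.4 (Arbitrarily slow decay).** *For every positive sequence $\varepsilon_d\to0$, there is a law $\nu$ on $\mathbb R$ with all moments finite and $\hat\nu>0$, and there are binary labels $Y_d$, such that $\operatorname{Base}(Y_d)\to\frac12$ and $\operatorname{Acc}(Y_d,\varepsilon_d)\to1$.*

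## 4 Effect of the Task

When zeros exist, robustness depends on the label. We determine this dependence for additive tasks, which include majority votes and thresholded sums.

**Theorem 4.1 (Optimal robust accuracy).** *Let $\phi\in L_0^2(\nu)$ have norm one, let $Y_d=\operatorname{sign}S_\phi(X)$, and let $\rho$ be the norm of the projection of $\phi$ onto $\mathcal H$. Then*
$$
\lim_{\varepsilon\downarrow0}\liminf_{d\to\infty}\operatorname{Acc}(Y_d,\varepsilon)
=\lim_{\varepsilon\downarrow0}\limsup_{d\to\infty}\operatorname{Acc}(Y_d,\varepsilon)
=\frac12+\frac{\arcsin\rho}{\pi}.
$$

Thus no architecture improves on keeping the blind part of $\phi$ and discarding the rest. The task $Y=\operatorname{sign}\sum_i(X_i-\mathbb EX_i)$ already shows three behaviors.

**Uniform pixels and fair bits.** Here $\rho=1$, and a classifier with periodic features has robust accuracy tending to one.

**Biased bits.** For $\mathrm{Ber}(b)$ with $b\in(0,1)\setminus\{\frac12\}$, we have $\rho=0$ and the limit is $\frac12$.

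**A fair bit plus a biased bit.** For $\mathrm{Ber}(\frac12)*\mathrm{Ber}(\frac14)$, we have $\rho=1/\sqrt7$ and the limit is about $0.623$.

## 5 Conclusion

For i.i.d. features, universal vulnerability is decided by the Fourier transform of a single feature. The results can be summarized as follows.

> **Which universal attacks succeed?**
>
> - **$\hat\nu$ has no zero:** shifts of norm $o(d^{1/p})$ defeat every classifier on every task.
> - **$\hat\nu$ has a zero:** some balanced tasks withstand shifts of norm $cd^{1/p}$.
> - **The task is additive:** exactly its blind component survives.

Dependence between features, and sharp rates for individual laws, are outside the scope of this work.

## A Proofs

**Notation.** An unmarked norm of a function is its $L^2$ norm. We identify absolutely continuous measures with their densities. The space $L^1(w)$ has norm $\|z\|_w=\int|z(y)|w(y)\,dy$, and we use $w(x+y)\le w(x)w(y)$. We say that $U$ *$\varepsilon$-erases* $g$ if (1) holds. Adding an independent vector to $U$ preserves this property, because translates of $f$ are again admissible.

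### A.1 Erasure Proof

We need two lemmas, both proved in Appendix A.3.

**Lemma A.1 (Exposed functions act like shifts).** *For every $\varepsilon\in(0,1)$ there are a law $\mu$ on $\mathbb R^q$ with $\int|u|^pd\mu\le\varepsilon$, points $t_1,\dots,t_r\in\mathbb R^q$, and functions $v_1,\dots,v_r\in\mathcal V$ such that:*

1. *The law $\tilde\nu=\nu*\mu$ has a positive density, and $h_a=\tilde\nu(\cdot-t_a)/\tilde\nu-1$ belongs to $L_0^2(\tilde\nu)$.*
2. *The operators*
$$
\mathsf K\phi=\frac{(\phi\nu)*\mu}{\tilde\nu},\qquad \mathsf K'\phi=\sum_a\langle\phi,v_a\rangle h_a
$$
*satisfy $\|\mathsf K\phi-\mathsf K'\phi\|_{L^2(\tilde\nu)}\le\varepsilon\|\phi\|$ for all $\phi\in\mathcal V$.*

Here $\mathsf K$ is conditional expectation given the noisy feature, so it is a contraction that preserves means.

**Lemma A.2 (Averaging out a derivative).** *For $j\ge1$ and $\varepsilon,\sigma\in(0,1)$ there is $C=C(j,\varepsilon,\sigma)$ with the following property. For every $n$ and every $T\in(\mathbb R^n)^{\otimes j}$ with $|T|\le1$, there are a centered random vector $\Theta\in\mathbb R^n$ and numbers $z_\alpha\ge0$ such that*
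$$
\mathbb E\Theta_\alpha^2\le\sigma^2+z_\alpha^2,\qquad\sum_\alpha z_\alpha^2\le C,\qquad
\big|\mathbb E\langle T,\nabla^jm(\Theta)\rangle\big|\le\varepsilon\|m\|_\infty
$$
*for every bounded smooth $m:\mathbb R^n\to\mathbb R$ with bounded derivatives.*

**Proof of Theorem 3.2.** We construct independent vectors $U^1,U^2,U^3$, each satisfying $\mathbb E\|U^l\|_p^p\le\varepsilon^{p+1}d$. Write $g=\sum_{I\ne\emptyset}g_I$ with $g_I\in\mathcal V^{\otimes I}$.

**High degrees.** Let $U^1_i=B_iX_i'$, where $X'$ is an independent copy of $X$ and the $B_i\sim\mathrm{Ber}(\delta)$ are independent. Choose $\delta\in(0,1)$ with $\delta\,\mathbb E|X_1|^p\le\varepsilon^{p+1}$. For centered $\phi$, symmetry gives
$$
\mathbb E[\phi(X_i)\mid X_i+X_i']=\tfrac12\mathbb E[\phi(X_i)+\phi(X_i')\mid X_i+X_i'],
$$
which has squared norm at most $\frac12\|\phi\|^2$. Hence conditioning on $(B_i,X_i+U_i^1)$ has norm at most $(1-\delta/2)^{1/2}$ on centered functions.

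By independence across $i$, the images of the $g_I$ under conditioning on $(B,X+U^1)$ remain orthogonal, and their norms shrink by $(1-\delta/2)^{|I|/2}$. Fix $k$ with $(1-\delta/2)^{k/2}\le\varepsilon$. Then $U^1$ $\varepsilon$-erases $\sum_{|I|>k}g_I$. It remains to treat $g_0=\sum_{1\le|I|\le k}g_I$.

**Reduction to shifts.** Apply Lemma A.1 with a tolerance $\varepsilon_1\le\varepsilon^{p+1}$ such that $(1+\varepsilon_1)^k-1\le\varepsilon$. Let $U^2\sim\mu^{\otimes d}$ and $\tilde X=X+U^2$. Fix $\Lambda\ge1$ with $\sum_a\|v_a\|^2\le\Lambda^2$ and $\sum_a\|h_a\|^2\le\Lambda^2$.

Set $n=dr$ and index $\mathbb R^n$ by pairs $\alpha=(i,a)$. Call a tensor of order $j$ *ordered* if it is supported on tuples with $i_1<\dots<i_j$. For such a tensor, define
$$
P_T(y)=\sum T_{\alpha_1\dots\alpha_j}\prod_{l=1}^jh_{a_l}(y_{i_l}).
$$
Terms with different sets $\{i_1,\dots,i_j\}$ are orthogonal in $L^2(\tilde\nu^{\otimes d})$. Cauchy–Schwarz within each set gives $\|P_T\|\le\Lambda^j|T|$.

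Let $T_j$ be the ordered tensor with entries $\mathbb E[g(X)\prod_lv_{a_l}(X_{i_l})]$. Since the $v_a$ are centered,
$$
|T_j|\le\Lambda^j,\qquad P_{T_j}=\sum_{|I|=j}(\mathsf K')^{\otimes I}g_I .
$$
On $\mathcal V^{\otimes j}$ we have $\|\mathsf K^{\otimes j}-(\mathsf K')^{\otimes j}\|\le(1+\varepsilon_1)^j-1$. Orthogonality over $I$ therefore yields
$$
\Big\|\mathbb E[g_0(X)\mid\tilde X]-\sum_{j=1}^kP_{T_j}(\tilde X)\Big\|\le\varepsilon. \tag{2}
$$

**Shifts as derivatives.** For $\theta\in[0,\infty)^n$, let $U^3(\theta)_i=\sum_aN_{(i,a)}t_a$, with independent $N_\alpha\sim\mathrm{Poisson}(\theta_\alpha)$. Given $|f|\le1$, put
$$
m(\theta)=\mathbb Ef(\tilde X+U^3(\theta)).
$$
The Poisson series shows that $m$ extends to an entire function. Differentiating in $\theta_\alpha$ takes the forward difference in $N_\alpha$. For $\alpha=(i,a)$, this is the difference produced by shifting $\tilde X_i$ by $t_a$, which inserts the factor $h_a(\tilde X_i)$. Consequently, for ordered $T$,
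$$
\langle T,\nabla^jm(\theta)\rangle=\mathbb E\big[P_T(\tilde X)f(\tilde X+U^3(\theta))\big],
\qquad
|\langle T,\nabla^jm(\theta)\rangle|\le\Lambda^j|T|. \tag{3}
$$
Combining (2) and (3), for every $\theta\ge0$,
$$
\Big|\mathbb E\big[g_0(X)f(\tilde X+U^3(\theta))\big]-\sum_{j=1}^k\langle T_j,\nabla^jm(\theta)\rangle\Big|\le\varepsilon. \tag{4}
$$

**Random nonnegative rates.** Let $L=k^2\Lambda^{2k}/\varepsilon$, and let $\sigma\in(0,1)$ be chosen below. Apply Lemma A.2 to each $T_j/\Lambda^j$, with parameters $\varepsilon/(k\Lambda^k)$ and $\sigma/\sqrt k$. Let $\Theta$ be the sum of the resulting vectors, taken independent. Then $\mathbb E\Theta_\alpha^2\le\sigma^2+z_\alpha^2$ with $\sum z_\alpha^2\le C$, where $C$ does not depend on $d$ or $g$.

Fix a smooth $\chi$ with $\chi(t)=t$ on $[-1,1]$, $0\le\chi'\le1$, and $\chi'=0$ outside $[-2,2]$. Define
$$
s_\alpha=L(\sigma+z_\alpha),\qquad
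\theta_\alpha(\vartheta)=s_\alpha\big(2+\chi(\vartheta_\alpha/s_\alpha)\big)\in[0,4s_\alpha].
$$
Set $U^3=U^3(\theta(\Theta))$. Its law does not depend on $f$.

The function $\tilde m=m\circ\theta$ and its translates are bounded by one and have bounded derivatives. Lemma A.2 thus gives
$$
\sum_{j=1}^k\big|\mathbb E\langle T_j,\nabla^j\tilde m(\Theta)\rangle\big|\le\varepsilon. \tag{5}
$$
Let $T_j'$ be obtained by multiplying each entry of $T_j$ by $\prod_l\chi'(\Theta_{\alpha_l}/s_{\alpha_l})$. The indices of each nonzero entry are distinct, so the chain rule gives
$$
\langle T_j,\nabla^j\tilde m(\Theta)\rangle=\langle T_j',\nabla^jm(\theta(\Theta))\rangle .
$$
Each multiplier lies in $[0,1]$ and, by Chebyshev's inequality, differs from one with probability at most $j/L^2$. Hence $\mathbb E|T_j-T_j'|\le\sqrt j\,\Lambda^j/L$. By (3), replacing all $T_j'$ by $T_j$ costs at most $k^{3/2}\Lambda^{2k}/L\le\varepsilon$. Together with (4) and (5), this shows that $U^2+U^3$ $3\varepsilon$-erases $g_0$.

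**Size of the noise.** A Poisson variable of mean $\theta$ has $p$-th moment at most $C_p(\theta+\theta^p)$. Also, $\sum_\alpha z_\alpha\le\sqrt{Cn}$ and $z_\alpha\le\sqrt C$. Therefore
$$
\mathbb E\|U^3\|_p^p
\le C_p'\,r^{p-1}\max_a|t_a|^p\sum_\alpha(s_\alpha+s_\alpha^p)
\le C_1\sigma d+C_2\sqrt d .
$$
Neither $C_1$ nor $C_2$ depends on $d$ or $g$, and $C_1$ does not depend on $\sigma$. Choose first $\sigma$ and then $d_0$ so that the right side is at most $\varepsilon^{p+1}d$.

The sum $U=U^1+U^2+U^3$ now $4\varepsilon$-erases $g$. By Markov's inequality, $\|U\|_p>3\varepsilon d^{1/p}$ has probability at most $3\varepsilon$. Reset $U$ to zero on this event. As the event is independent of $X$, the expectation in (1) changes by at most $6\varepsilon$. Running the argument with $\varepsilon/10$ completes the proof. ∎

### A.2 Robustness and Accuracy Proofs

We use the following classical result.

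**Weighted Tauberian theorem** [2, 6, 13]. *Let $w(x)=(1+|x|)^a$ on $\mathbb R^q$, with $a\ge0$. If $z\in L^1(w)$ and $\hat z$ has no zero, then the linear span of the translates of $z$ is dense in $L^1(w)$.*

**Proof of Theorem 3.1.** Let $\gamma$ be a Gaussian density. Then $\nu*\gamma\in L^1(w)$, and its Fourier transform has no zero. A blind function defines a bounded functional on $L^1(w)$ that annihilates every translate of $\nu*\gamma$, so it vanishes. Thus $\mathcal H=\{0\}$, and $\mathcal V_d$ contains every centered square-integrable function of $X$.

As long as two classes have probability below $\varepsilon/4$, merge them. This leaves at most $K=4/\varepsilon+1$ groups, each of probability $\beta_c\le\operatorname{Base}(Y)+\varepsilon/2$. Let $\bar Y$ and $\bar f$ denote the groups containing $Y$ and $f$, and set
$$
g_c(X)=\mathbb P(\bar Y=c\mid X)-\beta_c .
$$
Apply Theorem 3.2 to each $g_c$ with tolerance $\varepsilon/(2K)$. Let $U$ be the sum of these noises, drawn independently of each other and of $(X,Y)$. Then $\|U\|_p\le\varepsilon d^{1/p}$ and
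$$
\begin{aligned}
\mathbb P(f(X+U)=Y)
&\le\sum_c\beta_c\,\mathbb P(\bar f(X+U)=c)+\sum_c\mathbb E\big[g_c(X)\mathbf 1\{\bar f(X+U)=c\}\big]\\
&\le\operatorname{Base}(Y)+\varepsilon .
\end{aligned}
$$
For each $f$, some realization of $U$ achieves at most this average. ∎

The remaining proofs use the following consequence of Markov's inequality. For any $F$ and $\alpha>0$,
$$
\mathbb P\big(\operatorname{sign}F(X+u)\ne\operatorname{sign}F(X)\big)
\le\mathbb P(|F(X)|\le\alpha)+\frac{\mathbb E(F(X+u)-F(X))^2}{\alpha^2}. \tag{6}
$$

**Proof of Theorem 3.3.** Since $\mathbb Ee^{i\langle\xi,X_1+t\rangle}=0$ for all $t$, the function $\psi$ is blind. The increments $\psi(X_i+u_i)-\psi(X_i)$ are therefore independent and centered. Their squares are at most $\min(4,|\xi|^2|u_i|^2)\le2|\xi||u_i|$. Hölder's inequality gives
$$
\mathbb E\big(S_\psi(X+u)-S_\psi(X)\big)^2\le2|\xi|\varepsilon .
$$
By the central limit theorem, $S_\psi(X)$ converges to a centered Gaussian of variance at least $\frac12$. Hence $\operatorname{Base}(Y)\to\frac12$ and $\mathbb P(|S_\psi(X)|\le\alpha)\le2\alpha+o(1)$. Take $\alpha=(|\xi|\varepsilon)^{1/3}$ in (6). ∎

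**Proof of Proposition 3.4.** Take an even smooth function that is positive on $(-\frac12,\frac12)$ and zero elsewhere. Let $b$ be its convolution square, normalized by $b(0)=1$. Then $b$ is the characteristic function of a symmetric Schwartz density, and it is positive exactly on $(-1,1)$.

Put $\xi_d=\varepsilon_d^{-1/2}$. For $n\ge2$, let $c_n=2^{-n}/\max(\{1\}\cup\{d:\xi_d<n\})$, and let $c_1=1-\sum_{n\ge2}c_n$. Define $\nu$ by $\hat\nu(\xi)=\sum_nc_nb(\xi/n)$. This law is symmetric, has all moments, and satisfies $\hat\nu>0$. For large $d$ and $\xi\ge\xi_d$,
$$
\hat\nu(\xi)\le\sum_{n>\xi_d}c_n\le1/d .
$$
Let $F(x)=d^{-1/2}\sum_i\sin(\xi_dx_i)$ and $Y_d=\operatorname{sign}F(X)$. The sines are bounded and centered, with variance $(1-\hat\nu(2\xi_d))/2$. Thus $F(X)$ converges to $N(0,\frac12)$. For $\|u\|_p\le\varepsilon_dd^{1/p}$, the increment $F(X+u)-F(X)$ has mean at most $d^{-1/2}$ in absolute value and variance at most $2\xi_d\varepsilon_d\to0$. Apply (6) and let $\alpha\downarrow0$. ∎

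**Proof of Theorem 4.1.** Recall that centered jointly Gaussian variables with correlation $\rho$ have equal signs with probability $\frac12+\frac1\pi\arcsin\rho$.

**Lower bound.** If $\rho=0$, use a constant classifier. Otherwise, choose a blind $\psi$ of norm one with $\langle\psi,\phi\rangle$ arbitrarily close to $\rho$. Let
$$
\omega(t)=\mathbb E\big(\psi(X_1+t)-\psi(X_1)\big)^2 .
$$
Then $\omega(t)\le C(1+|t|)^p$, and $\omega(t)\to0$ as $t\to0$ by dominated convergence. So for each $\delta>0$ we have $\omega(t)\le\delta+C_\delta|t|^p$. Since the increments are independent and centered,
$$
\mathbb E\big(S_\psi(X+u)-S_\psi(X)\big)^2\le\delta+C_\delta\varepsilon^p
\qquad\text{whenever }\|u\|_p\le\varepsilon d^{1/p}.
$$
Apply (6) to $S_\psi$ and the central limit theorem to $(S_\psi,S_\phi)$. Sending $d\to\infty$, and then $\varepsilon$, $\delta$ and $\alpha$ to zero in this order, gives accuracy $\frac12+\frac1\pi\arcsin\langle\psi,\phi\rangle$.

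**Upper bound.** Fix $\varepsilon\in(0,1)$ and assume $\rho<1$. Write $\phi=\phi_1+\rho'v$, where $\phi_1\in\mathcal H$, $v\in\mathcal V$, $\|v\|=1$ and $\rho'=\sqrt{1-\rho^2}$. Put $A=S_{\phi_1}(X)$ and $B=S_v(X)$. For $M>0$ and $Z\sim N(0,1)$, define
$$
G(a,b)=\tanh\big(M(a+\rho'b)\big),\qquad \bar G(a)=\mathbb EG(a,Z),
$$
$$
F(a,b)=\int_0^1\mathbb E\,(\partial_bG)\big(a,tb+\sqrt{1-t^2}\,Z\big)\,dt .
$$
The function $F$ and its derivatives are bounded, and $F$ solves Stein's equation $bF-\partial_bF=G-\bar G$.

Split $[d]$ into $J$ groups whose sizes differ by at most one. Let $A_l,B_l$ be the contributions of group $l$ to $A,B$, and set
$$
\Delta=G(A,B)-\bar G(A)-\sum_{l=1}^JB_l\,F(A-A_l,B-B_l).
$$
Taylor expansion of $F$ at $(A,B)$ and Stein's equation give
$$
|\Delta|\le C_M\Big(\Big|\sum_lB_l^2-1\Big|+\Big|\sum_lA_lB_l\Big|+\sum_l|B_l|(A_l^2+B_l^2)\Big).
$$
As $d\to\infty$, the variables $A_l,B_l$ converge jointly to independent centered Gaussians with variances $\rho^2/J$ and $1/J$. By its definition, $\Delta$ is a continuous function of these variables with at most linear growth. Their second moments are bounded, so $\mathbb E|\Delta|$ converges to its Gaussian value. By the last display, that value is at most $C_M'/\sqrt J$.

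Apply Theorem 3.2 to $B_l$ within each group, with tolerance $\varepsilon'\le\varepsilon$, and concatenate the independent noises into $U$. Then $\|U\|_p\le\varepsilon d^{1/p}$. The factor $F(A-A_l,B-B_l)$ does not depend on group $l$. Conditioning on the data and noise outside that group gives, for every $|f|\le1$,
$$
\mathbb E[Y_df(X+U)]\le\mathbb E|Y_d-G(A,B)|+\mathbb E|\bar G(A)|+\mathbb E|\Delta|+J\varepsilon'\|F\|_\infty .
$$
Send $d\to\infty$, $\varepsilon'\to0$, $J\to\infty$ and $M\to\infty$, in this order. For independent standard Gaussians $Z_1,Z_2$, the right side tends to
$$
\mathbb E\,\big|\mathbb E[\operatorname{sign}(\rho Z_1+\rho'Z_2)\mid Z_1]\big|=\tfrac2\pi\arcsin\rho .
$$
The accuracy under $U$ is $\frac12+\frac12\mathbb E[Y_df(X+U)]$, and the worst fixed shift achieves at most this average. ∎

### A.3 Helper Results: Shifts and Derivatives

**Proof of Lemma A.1.** Let $\gamma$ be the density of $N(0,\tau^2I_q)$, with $\tau$ small enough that $\gamma*\gamma$ has $p$-th moment at most $2^{-p}\varepsilon$. Put $\nu_1=\nu*\gamma$ and $\Gamma\phi=(\phi\nu)*\gamma$. Both belong to $L^1(w)$. The inequality $|y-x|^2\le2|y|^2+2|x|^2$ gives
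$$
\nu_1*\gamma\ge c\gamma,\qquad c=2^{-q/2}\,\mathbb Ee^{-|X_1|^2/(2\tau^2)}>0. \tag{7}
$$

**Approximating one function.** We claim that for $\phi\in\mathcal V$, the function $\Gamma\phi$ lies in the closed span of the translates of $\nu_1$ in $L^1(w)$. Suppose that $\zeta/w\in L^\infty$ and that $\zeta$ annihilates these translates. Then $\psi=\zeta*\gamma$ is continuous, $\psi/w$ is bounded, and
$$
\int\psi(x+t)\,d\nu(x)=\int\zeta(y)\nu_1(y-t)\,dy=0 .
$$
So $\psi$ is blind and $\int\zeta\,\Gamma\phi=\langle\psi,\phi\rangle=0$. The claim follows from the Hahn–Banach theorem.

**Controlling an error kernel.** For a kernel $e=(e_x)$ in the Bochner space $L^2(\nu;L^1(w))$, define
$$
\mathsf E_e\phi=\int\phi(x)e_x\,d\nu(x),\qquad
\lambda_e(y)=\frac1{w(y)}\int\|e_x\|_w\,|e_x(y)|\,d\nu(x).
$$
With the convention $0/0=0$, Cauchy–Schwarz gives
$$
(\mathsf E_e\phi)(y)^2\le\lambda_e(y)\int\phi(x)^2\,\frac{|e_x(y)|w(y)}{\|e_x\|_w}\,d\nu(x).
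$$
Integrating in $y$, we obtain
$$
\int w^2\lambda_e=\|e\|^2,\qquad\int\frac{(\mathsf E_e\phi)^2}{\lambda_e}\le\|\phi\|^2. \tag{8}
$$

**Approximating all functions together.** Let $\delta>0$. The kernel $x\mapsto\gamma(\cdot-x)$ belongs to $L^2(\nu;L^1(w))$, because $\int w^2d\nu<\infty$. It is therefore the sum of a simple function $\sum_b\mathbf 1_{A_b}(x)y_b$ and a kernel $e$ with $\|e\|\le\delta$.

Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of the span of the projections of the $\mathbf 1_{A_b}$ onto $\mathcal V$. Let $Q$ be the orthogonal projection onto this span. For $\phi\in\mathcal V$, the function $\phi-Q\phi$ is orthogonal to every $\mathbf 1_{A_b}$. Hence $\Gamma(\phi-Q\phi)=\mathsf E_e(\phi-Q\phi)$.

By the claim, there are finitely supported signed measures $\kappa_l$ such that the kernel
$$
e'_x=\sum_l\phi_l(x)\,(\Gamma\phi_l-\kappa_l*\nu_1)
$$
has norm at most $\delta$. Write
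$$
\kappa_\phi=\sum_l\langle\phi,\phi_l\rangle\kappa_l=\sum_{a=1}^r\langle\phi,v_a\rangle\delta_{t_a},
$$
which defines the points $t_a$ and the functions $v_a\in\mathcal V$. Then
$$
D_\phi:=\Gamma\phi-\kappa_\phi*\nu_1=\mathsf E_e(\phi-Q\phi)+\mathsf E_{e'}Q\phi .
$$
Set $\lambda=(\lambda_e+\lambda_{e'})/(c\varepsilon^2)$. From (8) and $(a+b)^2/(s+t)\le a^2/s+b^2/t$, we get
$$
\int\frac{D_\phi^2}{\lambda}\le c\varepsilon^2\|\phi\|^2,\qquad
\int w^2\lambda\le\frac{2\delta^2}{c\varepsilon^2}. \tag{9}
$$

**Covering the error with rare jumps.** Take $\delta$ small enough that $\beta=\int\lambda\le\frac12$. Define the probability measures
$$
\mu_0=(1-\beta)\sum_{l\ge0}\lambda^{*l},\qquad\mu_1=\gamma*\mu_0,\qquad\mu=\gamma*\mu_1 .
$$
The $p$-th moment of $\mu_0$ is at most $\sum_{l\ge1}l^p2^{1-l}\int|y|^p\lambda$. By (9), this is at most $2^{-p}\varepsilon$ for small $\delta$. Then $\int|u|^pd\mu\le\varepsilon$.

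Since $\mu_0\ge\lambda*\mu_0$, inequality (7) gives $\tilde\nu\ge c\,\lambda*\mu_1$. Moreover,
$$
\tilde\nu\,\mathsf K\phi-\kappa_\phi*\tilde\nu=D_\phi*\mu_1 .
$$
By Cauchy–Schwarz, $(D_\phi*\mu_1)^2\le\big((D_\phi^2/\lambda)*\mu_1\big)(\lambda*\mu_1)$. Therefore
$$
\Big\|\mathsf K\phi-\frac{\kappa_\phi*\tilde\nu}{\tilde\nu}\Big\|_{L^2(\tilde\nu)}^2
\le\frac1c\int\frac{D_\phi^2}{\lambda}\le\varepsilon^2\|\phi\|^2 .
$$
Centering the function on the left yields $\mathsf K\phi-\mathsf K'\phi$ and does not increase its norm. Finally, $\tilde\nu$ is a convolution with $\gamma$, so it is positive, and the same Cauchy–Schwarz inequality gives $\int\tilde\nu(\cdot-t)^2/\tilde\nu\le\int\gamma(\cdot-t)^2/\gamma<\infty$. Thus $h_a\in L_0^2(\tilde\nu)$. ∎

**Proof of Lemma A.2.** Let $\|m\|_{C^j}=\max_{0\le i\le j}\sup|\nabla^im|$, using Frobenius norms. It suffices to prove the lemma with $\|m\|_{C^j}$ in place of $\|m\|_\infty$. Indeed, let $G$ be standard Gaussian and $\tau\le1$. Gaussian integration by parts and Bessel's inequality for Hermite polynomials give
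$$
\|\mathbb E\,m(\cdot+\tau G)\|_{C^j}\le\sqrt{j!}\,\tau^{-j}\|m\|_\infty .
$$
We may therefore spend half of the variance $\sigma^2$ on an independent summand $\tau G$ and rescale $\varepsilon$.

We prove the modified statement by induction on $j$. Let $s\sim N(0,1)$. For $j=1$, take $\Theta=sT/\varepsilon$, so that $\mathbb E\langle T,\nabla m(\Theta)\rangle=\varepsilon\,\mathbb E[s\,m(\Theta)]$. Now let $j\ge2$, and let $\eta\in(0,1)$ be chosen below.

**Product terms.** A *flattening* of a tensor is the matrix obtained by splitting its modes into two nonempty sets. Starting from $T$, whenever some flattening of the remainder has a singular value above $\eta$, subtract the corresponding rank-one term. Each step reduces the squared norm by more than $\eta^2$. Hence $T$ is the sum of:

- a remainder $R$, with $|R|\le1$, all of whose flattenings have operator norm at most $\eta$;
- at most $\eta^{-2}$ terms $P\otimes P'$, up to a permutation of modes, with $|P|,|P'|\le1$ and $P$ of order $1\le i<j$.

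Since $\nabla^jm$ is symmetric,
$$
\langle P\otimes P',\nabla^jm\rangle=\langle P,\nabla^im'\rangle,
\qquad m'=\langle P',\nabla^{j-i}m\rangle,
\qquad\|m'\|_{C^i}\le\|m\|_{C^j}.
$$
Apply the induction hypothesis to each $P$, with parameters $\varepsilon\eta^2/2$ and $\sigma\eta/\sqrt2$.

**The remainder.** Put $\tau^2=\sigma^2/(2j)$ and $b=4/(\varepsilon\tau^{j-1})$. For independent standard Gaussian vectors $Z_1,\dots,Z_{j-1}$, independent of $s$, define
$$
\Theta_R=\tau\sum_{l<j}Z_l+b\,s\,R(Z_1,\dots,Z_{j-1},\cdot).
$$
This vector is centered. Its coordinate variances are $(j-1)\tau^2$ plus terms whose sum is at most $b^2$. Integrating by parts in $s$, and then in each $Z_l$, gives
$$
\mathbb E[s\,m(\Theta_R)]
=b\,\mathbb E\big\langle R,\nabla_{Z_1}\cdots\nabla_{Z_{j-1}}[\nabla m(\Theta_R)]\big\rangle. \tag{10}
$$

For nonempty $B\subseteq[j-1]$, let $L_B:(\mathbb R^n)^{\otimes B}\to\mathbb R^n$ be the map obtained by contracting $R$ with $Z_l$ for all $l\in[j-1]\setminus B$. The mixed derivative of $\Theta_R$ in the vectors indexed by $B$ is $\tau I+bsL_B$ if $|B|=1$, and $bsL_B$ otherwise.

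The chain rule expands the derivative in (10) over partitions of $[j-1]$. Each term applies a tensor product of these maps, transposed, to a derivative of $m$ of order at most $j$. After multiplying out, the only term without a factor $L_B$ is $\tau^{j-1}\nabla^jm(\Theta_R)$. With $\ell=b|s|\max_B\|L_B\|_{\rm op}$, it follows that
$$
\tau^{j-1}\big|\mathbb E\langle R,\nabla^jm(\Theta_R)\rangle\big|
\le\Big(\frac1b+C_j\,\mathbb E(\ell+\ell^{j-1})\Big)\|m\|_{C^j}. \tag{11}
$$

To bound $\ell$, consider $M=\sum_a\zeta_aM_a$ with fixed matrices $M_a$ and independent standard Gaussians $\zeta_a$. Wick's formula and Cauchy–Schwarz give
$$
\mathbb E\operatorname{tr}\big[(MM^\top)^2\big]
\le\operatorname{tr}\Big[\Big(\sum_aM_aM_a^\top\Big)^2\Big]
+2\operatorname{tr}\Big[\Big(\sum_aM_a^\top M_a\Big)^2\Big].
$$
The two traces are the fourth powers of the Schatten 4-norms obtained by assigning the index $a$ to the columns or to the rows. Apply this inequality to each Gaussian vector in $L_B$ in turn. Every resulting matrix is a flattening of $R$, because mode $j$ and the modes in $B$ stay on opposite sides. The fourth power of its Schatten 4-norm is at most $\eta^2|R|^2$. Hence $\|\ell\|_{L^2}\le C_jb\sqrt\eta$.

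Next, the standard bound $\|\,|MZ|\,\|_{L^{2j}}\le\sqrt{2j}\,|M|$, applied to each contraction, gives $\|\ell\|_{L^{2j}}\le C_jb$. By Cauchy–Schwarz,
$$
\mathbb E(\ell+\ell^{j-1})\le C_jb^j\sqrt\eta .
$$
We can therefore choose $\eta$, depending only on $(j,\varepsilon,\sigma)$, so that (11) yields
$$
\big|\mathbb E\langle R,\nabla^jm(\Theta_R)\rangle\big|\le\tfrac\varepsilon2\|m\|_{C^j}.
$$

**Combining the terms.** Let $\Theta$ be the independent sum of $\Theta_R$ and the vectors constructed for the product terms. The norm $\|m\|_{C^j}$ is translation invariant, so each bound holds for $\Theta$ as well. The errors sum to at most $\varepsilon\|m\|_{C^j}$. The variances add to at most $\sigma^2+z_\alpha^2$, where $\sum_\alpha z_\alpha^2$ is bounded in terms of $(j,\varepsilon,\sigma)$ alone. ∎

## B Assumption Discussion

### B.1 Laws without Zeros

Infinitely divisible laws have characteristic functions without zeros. This includes the Gaussian, Laplace, exponential and Poisson laws. For $\mathrm{Ber}(b)$ we have $|\hat\nu(\xi)|=|1-b+be^{i\xi}|\ge|1-2b|$, which is positive when $b\ne\frac12$.

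### B.2 Laws with Zeros

**Uniform laws.** For the uniform law on $[0,1]$, the functions $\cos(2\pi lx)$ and $\sin(2\pi lx)$, $l\ge1$, are blind. Hence $\mathcal H=L_0^2(\nu)$. The same holds for the uniform law on $\{0,\dots,N-1\}$, using the frequencies $2\pi l/N$ for $1\le l<N$.

**Laws close to the Gaussian.** The mixture $\frac12N(-a,1)+\frac12N(a,1)$ has characteristic function $\cos(a\xi)e^{-\xi^2/2}$, which has a zero for every $a>0$. Its negative log-density has second derivative at least $1-a^2$, so it is strongly log-concave for $a<1$.

**A partly blind law.** Let $\nu=\mathrm{Ber}(\frac12)*\mathrm{Ber}(\frac14)$. On the integers, a blind function satisfies
$$
3\psi(l)+4\psi(l+1)+\psi(l+2)=0 .
$$
The characteristic roots are $-1$ and $-3$, and polynomial growth excludes the second. Since $\cos(\pi x)$ is blind, $\mathcal H$ is spanned by $(-1)^x$. Finally, $\operatorname{Var}(X_1)=\frac7{16}$ and $\mathbb E[X_1(-1)^{X_1}]=-\frac14$, so the thresholded sum has $\rho=1/\sqrt7$.
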